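\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ee}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Minimum-coordinate elimination on a simplex:\\
sharp inheritance thresholds and an exact criterion for correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Minimum-coordinate elimination tries to minimize a strictly convex
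quadratic on a simplex by repeatedly discarding a most negative
coordinate of the affine minimizer. Kosachev proved that correctness
from the full simplex, for all linear terms, passes to every initial face
when there are at most four coordinates, and can fail to do so with five.
We extend this theorem to every dimension and codimension. If the rule
is correct from all faces of codimension at most $p$, then it is correct
from all faces with at most $p+3$ coordinates. No other face size is
forced: for every $n\ge2p+5$, a single rational Hessian satisfies the
hypothesis and has incorrect faces of all sizes from $p+4$ to $n-p-1$.
The case $p=0$, $n\le5$ is the earlier theorem. The proof rests on a
finite matrix criterion for correctness from a given face, valid without
any nondegeneracy assumption. The criterion also shows that tie breaking
is irrelevant, identifies the face sizes on which genericity is needed,
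and gives a polynomial test for the safety of any fixed number of
deletions. Finally, recognizing the matrices that separate full-start
from hereditary correctness is DP-complete.
\end{abstract}

\section{Introduction}
A simple heuristic for quadratic minimization on a simplex ignores the
sign constraints, fixes the most negative coordinate of the solution at
zero, and solves again. It always stops at a feasible point, which may
be the wrong one. Kosachev \cite{K} asked for which Hessians the answer
is always right, and found that a Hessian may have this property on the
whole simplex but lose it on a facet. We determine how far this loss can
go, and which starting faces must be examined in order to exclude it.

\subsection{Problem and deletion rule}
Let $P$ be a set of $n$ indices and $A$ a symmetric positive definite
(SPD) matrix indexed by $P$. A \emph{face} is a nonempty set
$J\subseteq P$. Its complement is $\bar J=P\setminus J$ and its
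\emph{codimension} is $|\bar J|$. For $b\in\RR^P$ put
\[
 f_b(x)=\tfrac12x\T Ax-b\T x,\qquad
 \Delta_J=\{x\ge0:\ee\T x=1,\ x_{\bar J}=0\}.
\]
Let $y^J$ minimize $f_b$ on the affine hull of $\Delta_J$. At the face $J$,
the algorithm $\MIN$ stops and outputs $y^J$ if $y^J\ge0$. If not, it
selects any index $h\in J$ at which $y^J$ is smallest and continues at
$J\setminus\{h\}$.

\begin{definition}
A face $K$ is \emph{correct} if, whatever the vector $b$ and the choices
made at ties, $\MIN$ started at $K$ outputs the minimizer of $f_b$ on
$\Delta_K$. For an integer $p\ge0$, the matrix $A$ is
\emph{$p$-correct} if all faces of codimension at most $p$ are correct.
\end{definition}

In the terminology of \cite{K}, $0$-correctness is \emph{full-start
correctness}, and correctness of all faces is \emph{hereditary
correctness}.

\subsection{Results and organization}
The main theorem of \cite{K} (Theorem~1.2 there) says that these two
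properties agree for $n\le4$ and differ for $n=5$. It is the case $p=0$,
$n\le5$ of the following result.

\begin{theorem}\label{th:main}
Let $p\ge0$.
\begin{enumerate}
\item In every dimension, if $A$ is $p$-correct, then all faces with at
most $p+3$ coordinates are correct. In particular, $p$-correctness and
hereditary correctness coincide for $n\le2p+4$.
\item For every $n\ge2p+5$ there are a rational SPD matrix $A$ and faces
$J_0\subseteq J_1$, with $|J_0|=p+4$ and $|J_1|=n-p-1$, such that a face
$K$ is incorrect exactly when $J_0\subseteq K\subseteq J_1$.
\end{enumerate}
Thus $p$-correctness forces the correctness of all faces with $m$
coordinates if and only if $m\le p+3$ or $m\ge n-p$.
\end{theorem}

For $n=2p+5$ the example has exactly one incorrect face. Part 1 is new
already for $p=0$: a full-start correct matrix of any order is correct
on all its triangles. We also prove the following.
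\begin{enumerate}
\item Correctness of a face is equivalent to an explicit finite system
of inequalities in the matrix alone (Theorem~\ref{th:criterion}). If a
face is incorrect, there is an open set of linear terms on which every
resolution of ties fails (Corollary~\ref{cor:faces}).
\item Full-start correctness implies hereditary correctness as soon as
the faces with at least $(n+5)/2$ coordinates are nondegenerate. This
threshold is sharp for every $n\ge5$ (Theorem~\ref{th:generic}).
\item Safety of the first $t$ deletions is decidable in polynomial time
for every fixed $t$ (Theorem~\ref{th:algorithm}). Under the exponential
time hypothesis, the exponent cannot be $o(t)$
(Theorem~\ref{th:param}).
\item For each fixed $p$, hereditary correctness is coNP-hard even on
$p$-correct matrices. The class of $p$-correct matrices without
hereditary correctness is DP-complete (Theorem~\ref{th:dp}).
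\end{enumerate}
Sections~\ref{sec:constrained} and~\ref{sec:reachable} develop the
criterion. Section~\ref{sec:example} constructs the examples, and
Section~\ref{sec:small} proves that they are extremal.
Sections~\ref{sec:recognition} and~\ref{sec:hard} concern complexity.

\subsection{Relation to earlier work}
The closest work is \cite{K}, which also traces the history of the
deletion rule. That paper characterizes first-step safety and hereditary
correctness by matrix inequalities. Its description of full-start
correctness \cite[Theorem~3.4]{K} reverses one deletion and then refers
to the behavior of $\MIN$ on restricted inputs on each facet. Its generic
equivalence \cite[Theorem~5.3]{K} assumes nondegeneracy on all faces. It
recognizes safety of one deletion in polynomial time, and proves that
full-start and hereditary correctness are coNP-complete using a family
on which the two agree.

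Nonnegativity of the vectors $M_{TT}^{-1}d_T$ over all principal sets $T$
belongs to the theory of $n$-step vectors of Pang and Chandrasekaran
\cite{PC}. Morris and Lawrence \cite{ML} studied its polyhedral meaning.
Our step vectors are the non-strict version, with zero entries allowed
in $d$ and with only proper blocks inverted.

\subsection{Scope of the contribution}
Several tools are adapted from \cite{K}: the polytope argument in
Lemma~\ref{lem:dom}, reverse insertion in Lemma~\ref{lem:move}, the
conversion of a load into an unsafe input in Lemma~\ref{lem:test}, and the
rank-one treatment of the anchor in Lemma~\ref{lem:anchor}. The signed
graph matrix in Section~\ref{sec:hard} and its column count are also
taken from \cite[Section~7.1]{K}, where the matrix is credited to Tan.

The new ingredient is a description of what an arbitrary sequence of
safe deletions can reach. If the next step is also safe, the reachable
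inputs are always cut out by sign conditions on a set of coordinates,
and this set obeys a simple update rule. The positive half of
Theorem~\ref{th:main} comes from ordering the deletions so that any $p$
prescribed coordinates stay outside this set.

\section{Constrained inverses and a domination principle}
\label{sec:constrained}
We recall the elementary identities of \cite[Section~2]{K}. The
\emph{constrained inverse} on $J$ is
\[
 Q_J=A_{JJ}^{-1}-\frac{A_{JJ}^{-1}\ee\ee\T A_{JJ}^{-1}}{\ee\T A_{JJ}^{-1}\ee},
 \qquad Q=Q_P.
\]
It is positive semidefinite, its kernel is spanned by $\ee$, and its proper
principal blocks are positive definite. It is the derivative of $y^J$ in
$b_J$. If $I=J\setminus D$ is a face, then $Q_I$ is the Schur complement of
$(Q_J)_{DD}$ in $Q_J$. For $D=\{h\}$,
\begin{equation}\label{eq:delete}
 y^I=y^J_I-y^J_h\,c,\qquad c_i=(Q_J)_{ih}/(Q_J)_{hh}\quad(i\in I).
\end{equation}
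Note that $\sum_{i\in I}c_i=-1$.

A \emph{task} on $J$ is a vector $z\in\RR^J$ with $\ee\T z=1$. The affine map
$b\mapsto y^J$ is onto the set of tasks. Both the possible runs from $J$
and the optimum on $\Delta_J$ depend only on $z=y^J$. The optimum is the
projection of $z$ on $\Delta_J$ in the $A$-norm, so it is continuous in $z$.
By the KKT conditions, $x\in\Delta_J$ is the optimum exactly when
\begin{equation}\label{eq:kkt}
 z=x-Q_Jr\quad\text{for some }r\ge0\text{ with }x\T r=0.
\end{equation}
In that case $y^I=x_I-Q_Ir_I$ whenever $\supp x\subseteq I\subseteq J$.

A deletion is \emph{safe} if the deleted coordinate vanishes at the
optimum on the current face. Safe deletions leave the optimum unchanged.
Hence a run outputs the initial optimum if and only if all its deletions
are safe.

For $D\subsetneq P$ and $i\notin D$, define the \emph{coefficients}
\[
 \beta_i^D=(\beta_{ij}^D)_{j\in D}=Q_{iD}Q_{DD}^{-1}.
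\]
If $Q$ is the Gram matrix of vectors $q_j$, the orthogonal projection of
$q_i$ on the span of $(q_j)_{j\in D}$ is $\sum_j\beta_{ij}^Dq_j$. In
particular, if $\beta_i^D$ vanishes outside $D'\subseteq D$, then
$\beta_i^{D'}$ is its restriction. If $D=P\setminus\{i\}$, all coefficients
are $-1$. For $i\in J$ and $R\subseteq J\setminus\{i\}$, block elimination
gives
\begin{equation}\label{eq:partial}
 \bigl(\beta_{ij}^{\bar J\cup R}\bigr)_{j\in R}=(Q_J)_{iR}(Q_J)_{RR}^{-1}.
\end{equation}
If moreover $T=R\cup\{i\}\ne J$, then for every $d\in\RR^J$,
\begin{equation}\label{eq:component}
 \bigl((Q_J)_{TT}^{-1}d_T\bigr)_i
 =\frac{d_i-\sum_{j\in R}\beta_{ij}^{\bar J\cup R}d_j}{(Q_{J\setminus R})_{ii}},
\end{equation}
and the denominator is positive.

\begin{definition}
A vector $d\in\RR^J$, $d\ge0$, is a \emph{step vector} for $J$ if
\begin{equation}\label{eq:step}
 \sum_{j\in R}\beta_{ij}^{\bar J\cup R}d_j\le d_i
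 \qquad(i\in J,\ R\subseteq J\setminus\{i\}).
\end{equation}
\end{definition}
The inequality is automatic for $R=J\setminus\{i\}$. By
\eqref{eq:component}, the definition therefore says that
$(Q_J)_{TT}^{-1}d_T\ge0$ for all nonempty $T\subsetneq J$.

\begin{lemma}[Domination]\label{lem:dom}
Let $d$ be a step vector for $J$ and put $S=Q_J$. If $r\ge0$ and
$Sr\le d$ on $\supp r$, then $Sr\le d$ on $J$.
\end{lemma}
\begin{proof}
Use induction on the size of $R=\supp r$. The cases $R=\varnothing$ and
$R=J$ are clear. Otherwise fix $i\notin R$. The polyhedron
$\{w\in\RR^R:w\ge0,\ S_{RR}w\le d_R\}$ contains $r_R$. It is bounded, because
its points satisfy $w\T S_{RR}w\le d_R\T w$. Let $w$ be a vertex maximizing
$S_{iR}w$. If $w$ has a zero entry, induction gives $S_{iR}w\le d_i$. If it
has none, then $S_{RR}w=d_R$, and the same bound follows from
\eqref{eq:partial} and \eqref{eq:step}.
\end{proof}

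\section{Reachable faces and an exact criterion}\label{sec:reachable}
\begin{definition}
A \emph{state} is a pair $(J,G)$, where $J$ is a face and $G\subsetneq J$.
The members of $G$ are its \emph{guards}. We write $d\in\{0,1\}^J$ for the
indicator of $J\setminus G$. If $|J|\ge2$ and $h\in J\setminus G$, the
\emph{move} by $h$ leads to $(I,G')$, where
\begin{equation}\label{eq:move}
 I=J\setminus\{h\},\qquad G'=\{i\in I:c_i=d_i\},\qquad
 c_i=\beta_{ih}^{\bar I}.
\end{equation}
A state is \emph{generated from $K$} if it is obtained from
$(K,\varnothing)$ by a possibly empty sequence of moves.
\end{definition}

The multipliers $c_i$ are those of \eqref{eq:delete}. An index becomes a
guard when its multiplier is one, and remains a guard as long as its
later multipliers are zero. Some multiplier is negative, so $G'\ne I$.
No linear term is involved in this definition.

Call a state \emph{sound} if $d$ is a step vector for $J$. Call it
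\emph{shielded} if
\begin{equation}\label{eq:shield}
 (Q_{J\setminus E})_{gj}\le0
 \qquad(E\subseteq G,\ g\in G\setminus E,\ j\in J\setminus G).
\end{equation}
A state without guards is shielded.

\begin{lemma}\label{lem:move}
Suppose $(J,G)$ is sound and the move by $h$ leads to $(I,G')$. For a task
$z$ on $J$, put $\pi(z)=z_I-z_hc$.
\begin{enumerate}
\item The state $(I,G')$ is shielded.
\item If $z_G\ge0$ and $\MIN$ may delete $h$ at $z$, then $\pi(z)_{G'}\ge0$.
\item Let $Z'$ be a nonempty open set of tasks on $I$ that are positive on
$G'$. There is a nonempty open set of tasks $z$ on $J$ for which
$z_G>0$, the deletion of $h$ is forced, and $\pi(z)\in Z'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d'=d_I-c$. Since $d_h=1$, inequality \eqref{eq:step} with $R=\{h\}$
gives $d'\ge0$. The zero set of $d'$ is $G'$. For nonempty $T\subsetneq I$, the
system $(Q_J)_{T\cup\{h\},T\cup\{h\}}w=d_{T\cup\{h\}}$ has a nonnegative
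solution. Eliminating $w_h$ leaves $(Q_I)_{TT}w_T=d'_T$. Thus $d'$ is a step
vector for $I$. Let $E\subseteq G'$, $g\in G'\setminus E$ and
$j\in I\setminus G'$. The step inequality for $d'$ in row $g$, with
$R=E\cup\{j\}$, reads
\[
 \frac{(Q_{I\setminus E})_{gj}}{(Q_{I\setminus E})_{jj}}\,d'_j\le0.
\]
As $d'_j>0$, this proves assertion 1.

The tasks with $\pi(z)=z'$ are given by $z_h=-s$ and $z_I=z'-sc$, where
$s\in\RR$. For $s>0$, the two requirements that $z_G\ge0$ and that $z_h$
be a smallest coordinate amount to $z_I+sd_I\ge0$, that is,
\begin{equation}\label{eq:reverse}
 z'+sd'\ge0.
\end{equation}
On $G'$ this gives assertion 2. If $z'\in Z'$, all inequalities in
\eqref{eq:reverse} are strict for large $s$. Then $z_G>0$ and $z_h$ is the
unique minimum. These conditions and $\pi(z)\in Z'$ are open, which proves
assertion 3.
\end{proof}

An \emph{obstruction} for $(J,G)$ is a vector $r\in\RR^J$ such that, with
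$S=Q_J$,
\begin{equation}\label{eq:obstruction}
 r\ge0,\qquad Sr\le d,\qquad \max_i(Sr)_i=1,\qquad
 (Sr)_j<1\quad(j\in\supp r).
\end{equation}

\begin{lemma}\label{lem:test}
For a shielded state $(J,G)$ the following are equivalent:
\begin{enumerate}
\item the state is sound;
\item for all $i\in J$ and $R\subseteq J\setminus\{i\}$,
\begin{equation}\label{eq:criterion}
 \sum_{j\in R\setminus G}\beta_{ij}^{\bar J\cup R}\le1;
\end{equation}
\item at every task $z$ on $J$ with $z_G\ge0$, every permitted deletion is safe;
\item there is no obstruction.
\end{enumerate}
If they fail, there is a nonempty open set of tasks with $z_G>0$ at which
$\MIN$ makes a deletion and every permitted deletion is unsafe.
\end{lemma}
\begin{proof}
Write $S=Q_J$. Clearly 1 implies 2. Assume 1, let $z_G\ge0$, and let
$z_h=\min_iz_i=-s<0$. Take $x,r$ as in \eqref{eq:kkt}. On $\supp r$ we have
$Sr=-z\le sd$. Lemma~\ref{lem:dom} extends the bound $Sr\le sd$ to $J$.
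Therefore $x_h=z_h+(Sr)_h\le0$, and 3 holds.

Next let $r$ be an obstruction and $O=\{i:(Sr)_i=1\}$. This set misses
$\supp r$. Take $x$ uniform on $O$ and $z=x-sSr$ with $s$ large. Then $x$ is
the optimum and $z_G\ge0$. All smallest coordinates of $z$ are negative
and lie in $O$, where the optimum is positive. By continuity, this last
statement holds on a neighborhood of $z$. Since $G\ne J$, that
neighborhood meets $\{z_G>0\}$. So 3 implies 4, and the final assertion
follows from the failure of 4.

It remains to show that 2 and 4 both fail for an unsound state. Choose a
pair $(i,R)$ violating \eqref{eq:step} with $|R|$ minimal. Put
$r_R=S_{RR}^{-1}d_R$ and $r=0$ elsewhere. Minimality and
\eqref{eq:component} give $r\ge0$. Also $(Sr)_R=d_R$ and $(Sr)_i>d_i$.
For $E=R\cap G$ we have $(Sr)_E=0$, and hence
$(Sr)_{J\setminus E}=Q_{J\setminus E}\,r_{J\setminus E}$. The vector
$r_{J\setminus E}$ is supported outside $G$, so \eqref{eq:shield} yields
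$(Sr)_G\le0$. Consequently $i\notin G$ and $(Sr)_i>1$. This violates
\eqref{eq:criterion}, and $r/\max_j(Sr)_j$ is an obstruction.
\end{proof}

\begin{theorem}[Exact criterion]\label{th:criterion}
For a face $K$ and an integer $t\ge1$, the following are equivalent:
\begin{enumerate}
\item in every run from $K$, for every task, the first $t$ deletions are safe;
\item for a dense set of tasks on $K$, there is a run whose first $t$
deletions are safe;
\item every state generated from $K$ in fewer than $t$ moves satisfies
\eqref{eq:criterion}.
\end{enumerate}
In that case all these states are sound and shielded. A run with fewer
than $t$ deletions is understood to require safety of all of them.
\end{theorem}
\begin{proof}
Assume 3. By induction on the number of moves, Lemmas~\ref{lem:move}
and~\ref{lem:test} make all the states in question shielded and sound.
Consider a run from $K$. Suppose its current task $z$ belongs to such a
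state $(J,G)$ and has $z_G\ge0$, as is true initially. The next deletion
is safe by Lemma~\ref{lem:test}. It is not the deletion of a guard, so it
is a move, and Lemma~\ref{lem:move}(2) preserves the sign condition. This
proves 1, which implies 2.

If 3 fails, take a shortest sequence of moves ending at a state that
violates \eqref{eq:criterion}. As above, the earlier states are sound and
the last one is shielded. Lemma~\ref{lem:test} gives an open set of tasks
at the last state on which every deletion is unsafe. Pull it back along
the sequence by Lemma~\ref{lem:move}(3). We obtain a nonempty open set of
tasks on $K$ for which every run follows this sequence and then makes an
unsafe deletion. Hence 2 fails.
\end{proof}

\begin{corollary}\label{cor:faces}
A face $K$ is correct if and only if all states generated from $K$ satisfy
\eqref{eq:criterion}. If $K$ is incorrect, then on a nonempty open set of
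linear terms every run from $K$ fails. If $K$ is correct, then every face
$J\subseteq K$ occurs in a state generated from $K$.
\end{corollary}
\begin{proof}
The first two assertions are the case $t=n$. For the third, use
\eqref{eq:kkt} on $K$ with $x$ uniform on $J$ and $r$ the indicator of
$K\setminus J$. A run ends at a face $I\supseteq J$ with $y^I=x_I$. Thus
$Q_Ir_I=0$ and $r_I$ is constant. It vanishes on $J$, so $I=J$. By the
preceding proof, the deletions of this run are moves.
\end{proof}

A \emph{violation} is a triple $(i,D,R)$ with $i\notin D$, $R\subseteq D$ and
$\sum_{j\in R}\beta_{ij}^D>1$. A violation makes the face
$P\setminus(D\setminus R)$ incorrect, because its initial state fails
\eqref{eq:criterion}. If there are no violations, every state satisfies
\eqref{eq:criterion}. Thus hereditary correctness means the absence of
violations, which is \cite[Theorem~3.1]{K} in the present notation.

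\section{Rational counterexamples in every codimension}\label{sec:example}
We build a matrix in which every violation uses the $k=p+1$ indices
$g_1,\dots,g_k$, and requires $k$ other indices $h_1,\dots,h_k$ to have been
deleted. Whichever $h_l$ is deleted last turns $g_l$ into a guard. We
allow some extra parameters for use in Section~\ref{sec:hard}. Unmarked
norms are Euclidean or spectral, and
\[
 \sigma_i(D)=\sum_{j\in D}\max(\beta_{ij}^D,0).
\]

\subsection{Adding an anchor}
Let $P=V\cup\{0\}$, and let an SPD matrix $M$ be the Gram matrix of vectors
$(q_i)_{i\in V}$. Put $q_0=-\sum_{i\in V}q_i$, and let $Q$ be the Gram matrix
of all $n$ vectors. Then
\begin{equation}\label{eq:A}
 A=(Q+\ee\ee\T/n)^{-1}
\end{equation}
is SPD and is rational when $M$ is. Since $A^{-1}\ee=\ee$, its constrained
inverse is $Q$.

Let $M_0$ be block diagonal, with blocks $(1)$ and
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The two indices
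of a $2\times2$ block are \emph{partners}, and the one with diagonal entry
$2$ is the \emph{upper} index. Symmetric matrices within distance $1/10$ of
$M_0$ have spectrum in $[1/4,3]$. For two such matrices $M,M'$ and
$D\cup\{i\}\subseteq V$, the resolvent identity gives, with absolute
constants,
\begin{equation}\label{eq:lipschitz}
 \|\beta_i^D(M)-\beta_i^D(M')\|=O(\|M-M'\|),\qquad
 \|\beta_i^D(M)-\beta_i^D(M')\|_1=O(\sqrt n\,\|M-M'\|).
\end{equation}

\begin{lemma}\label{lem:anchor}
There is an absolute constant $\rho_0>0$ with the following property. If
$\|M-M_0\|\le\rho_0n^{-2}$, then $\sigma_i(D)<1$ for all $D$ and $i\notin D$,
except possibly when $D\subseteq V$ and $i$ is an upper index whose partner
lies in $D$.
\end{lemma}
\begin{proof}
Put $\rho=\|M-M_0\|$ and $T=D\cup\{i\}$. First let $T\subseteq V$. At $M_0$,
the only possible nonzero coefficient is at the partner of $i$. It equals
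$1$ if $i$ is upper and $1/2$ otherwise. By \eqref{eq:lipschitz}, the
assertion holds, and in all cases $\sigma_i(D)\le1+O(\sqrt n\rho)$.

The cases $T=P$ and $T=\{0\}$ are immediate. Let $T=R\cup\{0\}$ with
$\varnothing\ne R\subsetneq V$. All coefficients within $V$ are at least
$-O(\rho)$, so
\[
 w:=-\beta_0^R=\ee_R+\sum_{a\in V\setminus R}\beta_a^R\ \ge\ \tfrac12\ee_R .
\]
In particular $\sigma_0(R)=0$. Block inversion gives
\[
 Q_{TT}^{-1}=\begin{pmatrix}M_{RR}^{-1}&0\\0&0\end{pmatrix}
 +\gamma\binom w1\binom w1\T,\qquad \gamma\ge\frac1{Q_{00}}\ge\frac1{3n}.
\]
For $X=Q_{TT}^{-1}$ we have $\beta_{ij}^D=-X_{ij}/X_{ii}$, so the row margin
$X_{ii}+\sum_{j\ne i}\min(X_{ij},0)$ equals $X_{ii}(1-\sigma_i(D))$. By the
first paragraph, the margins of $M_{RR}^{-1}$ are at least
$-O(\sqrt n\rho)$. The rank-one term is entrywise positive and adds at
least $1/(12n)$ to each diagonal entry. The margins of $X$ are therefore
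positive if $\rho_0$ is small.
\end{proof}

\subsection{The basic block}
Fix $k\ge0$. From now on, implied constants depend only on $k$, and
$\eps=\eps_kn^{-3}$, where $\eps_k>0$ is a sufficiently small rational
number depending only on $k$.

A \emph{block} has the \emph{core} indices $u,v,g_1,\dots,g_k,h_1,\dots,h_k$
and a set $C$ of auxiliary indices. Write $H=\{h_1,\dots,h_k\}$. Choose unit
vectors $\xi_0,\dots,\xi_k,\zeta_0,\dots,\zeta_k$ such that, for distinct
$l,l'\in\{1,\dots,k\}$,
\begin{equation}\label{eq:products}
 \begin{gathered}
 \ip{\xi_l}{\xi_{l'}}=-\eps,\qquad \ip{\xi_l}{\zeta_{l'}}=-2\eps,\qquad
 \ip{\zeta_l}{\zeta_{l'}}=2\eps,
 \end{gathered}
\end{equation}
and, for every $l\in\{1,\dots,k\}$,
\begin{equation}\label{eq:products2}
 \ip{\xi_l}{\zeta_0}=\ip{\zeta_l}{\zeta_0}=-\eps,\qquad
 \ip{\xi_l}{\zeta_l}=\mu:=-\frac{4(k-1)\eps^2}{1+2(k-2)\eps}.
\end{equation}
The vector $\xi_0$ is orthogonal to all the others. The prescribed Gram
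matrix is $I+O(\eps)$, so such vectors exist.

The auxiliary vectors $(q_a)_{a\in C}$ are orthogonal to all of these and
have a rational Gram matrix $N$ with $\|N-I\|\le\eps$. The remaining data
are a rational combination $\psi$ of the auxiliary vectors, with
$\|\psi\|\le\eps^{-2}$, and a rational number $\theta\in[1/2,n]$. Set
\begin{equation}\label{eq:block}
 \begin{gathered}
 q_{h_l}=\zeta_l,\qquad q_{g_l}=\zeta_l+\xi_l,\qquad q_v=\zeta_0,\\
 q_u=\zeta_0+\xi_0+\eps^6(\xi_1+\dots+\xi_k-\theta\zeta_0+\psi).
 \end{gathered}
\end{equation}
For $E\subseteq C$, let $\lambda^E$ be the coefficient vector of the
projection of $\psi$ on the span of $(q_a)_{a\in E}$.

The set $V$ will consist of one block, or of one block together with a
second, orthogonal block having no pairs $g_l,h_l$. In both cases $M$ is
rational and $\|M-M_0\|=O(\eps)$, with upper indices $u$ and $g_l$. Thus
Lemma~\ref{lem:anchor} applies. For $D\cup\{i\}\subseteq V$, indices outside
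the block of $i$ have coefficient zero and do not affect the other
coefficients. The next lemma therefore applies to each block.

\begin{lemma}\label{lem:rows}
Let $D\subseteq V$.
\begin{enumerate}
\item Suppose $h_l\in D$ and $g_l\notin D$. If the core indices in $D$ are
exactly $H$, then $\beta^D_{g_lh_l}=1$, the other coefficients on $H$ are
negative, and those outside $H$ are zero. Otherwise $\sigma_{g_l}(D)<1$.
\item Suppose $v\in D$, $u\notin D$ and $R\subseteq D$. If $v\notin R$, then
$\sum_{j\in R}\beta_{uj}^D<1$. If $v\in R$, then
\begin{equation}\label{eq:target}
 \sum_{j\in R}\beta_{uj}^D
 =1+\eps^6\Bigl(-\theta+\sum_{l=1}^ks_l
 +\sum_{a\in R\cap C}\lambda_a^{D\cap C}+O(\eps)\Bigr).
\end{equation}
Here $s_l=1$ if $g_l\in R$ and $h_l\in D\setminus R$, and $s_l\le1/2$ otherwise.
Moreover $s_l=0$ if $R$ contains neither $g_l$ nor $h_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
In assertion 1, $\beta_{g_l}^D$ is the unit vector at $h_l$ plus the
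coefficient vector of the projection of $\xi_l$. Suppose the core part of
$D$ is $H$. Give coefficient $0$ to $\zeta_l$ and coefficient
$\nu=-2\eps/(1+2(k-2)\eps)$ to each other $\zeta_{l'}$, $l'\ge1$. The normal
equations are $\nu(1+2(k-2)\eps)=-2\eps$ and $2(k-1)\eps\nu=\mu$, and both
hold. This proves the first claim.

For the other sets $D$, first drop the $\eps^6$ term in $q_u$. This changes
$M$ by $O(\eps^4)$, and by \eqref{eq:lipschitz} it changes
$\sigma_{g_l}(D)$ by $O(\eps^3)$. Only core indices now matter. The
coefficients of the projection of $\xi_l$ are $O(\eps)$, so up to
$O(\eps^2)$ they can be computed separately on each pair of partners.
Table~\ref{tab:rows} gives the result for the pairs other than
$\{g_l,h_l\}$. Its entry $0$ in the middle column is exact, because $\xi_0$
is orthogonal to all the other $\xi$'s and $\zeta$'s. Thus all coefficients
away from $h_l$ are nonpositive.

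\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcr@{}}
\toprule
Part of the pair in $D$&Coefficients divided by $\eps$&$\tau$\\
\midrule
$\varnothing$&none&$0$\\
$h_{l'}$&$-2$&$4$\\
$g_{l'}$&$-3/2$&$0$\\
$g_{l'},h_{l'}$&$-1,\ -1$&$2$\\
$v$&$-1$&$-1$\\
$u$&$-1/2$&$-1/2$\\
$u,v$&$0,\ -1$&$-1$\\
\bottomrule
\end{tabular}
\caption{Leading coefficients of the projection of $\xi_l$, and their
contributions to \eqref{eq:alpha}.}
\label{tab:rows}
\end{table}

Let $\alpha_j$ denote the coefficients of this projection. We have
$\ip{q_{h_{l'}}}{\zeta_l}=2\eps$, $\ip{q_{g_{l'}}}{\zeta_l}=0$ and
$\ip{q_u}{\zeta_l}=\ip{q_v}{\zeta_l}=-\eps$. The normal equation against
$\zeta_l$ gives
\begin{equation}\label{eq:alpha}
 \alpha_{h_l}=\mu-\sum_{j\ne h_l}\alpha_j\ip{q_j}{\zeta_l}
 =\eps^2\Bigl(-4(k-1)+\sum\tau\Bigr)+O(\eps^3),
\end{equation}
where the last sum runs over the other pairs. That sum equals $4(k-1)$ when
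the core part of $D$ is $H$, and is smaller by at least $1/2$ otherwise. In
the latter case $\sigma_{g_l}(D)\le1-\eps^2/2+O(\eps^3)<1$, also after $q_u$
is restored.

In assertion 2, $\xi_0$ is orthogonal to every $q_j$ with $j\in D$. Hence
$\beta_u^D$ is the unit vector at $v$ plus $\eps^6$ times the coefficient
vector of the projection of $\sum_l\xi_l-\theta\zeta_0+\psi$. The last two
terms contribute exactly $-\theta$ at $v$ and $\lambda^{D\cap C}$ on
$D\cap C$. Up to $O(\eps)$, the vector $\xi_l=q_{g_l}-q_{h_l}$ contributes
$(1,-1)$ on $(g_l,h_l)$ if both lie in $D$, contributes $1/2$ on $g_l$ if
only $g_l$ does, and contributes zero otherwise. This proves
\eqref{eq:target}. If $v\notin R$, the sum is $O(\sqrt n\,\eps^4)<1$.
\end{proof}

Taking $R=\{v\}$ in \eqref{eq:target} shows that $\beta_{uv}^D<1$. The two
lemmas now give the following facts.
\begin{itemize}
\item[(a)] Every violation $(i,D,R)$ has $D\subseteq V$, and $i$ is the index
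$u$ of a block whose index $v$ lies in $R$.
\item[(b)] The only coefficients equal to one are the $\beta_{g_lh_l}^D$ for
which $D\subseteq V$ has core part $H$. In particular, every guard of a
generated state is one of the $g_l$.
\end{itemize}

\subsection{The incorrect faces}
Put $J_0=\{0,u,v,g_1,\dots,g_k\}$ and $J_1=P\setminus H$.

\begin{lemma}\label{lem:protect}
Let $k\ge1$. Suppose every violation $(i,D,R)$ satisfies
\begin{equation}\label{eq:shape}
 i=u,\qquad \{v,g_1,\dots,g_k\}\subseteq R,\qquad H\subseteq D\setminus R.
\end{equation}
Then every incorrect face $K$ satisfies $J_0\subseteq K\subseteq J_1$. In
particular, $A$ is $(k-1)$-correct.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:faces}, some state $(J,G)$ generated from $K$ fails
\eqref{eq:criterion}, say at $(i,R)$. Then $(i,\bar J\cup R,R\setminus G)$ is
a violation. By (a) and \eqref{eq:shape}, $J_0\subseteq J$ and no $g_l$ lies in
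$G$. Also $H\subseteq\bar J\cup(R\cap G)$, so (b) gives $H\subseteq\bar J$.

Suppose $K$ meets $H$, and let $h_l$ be the last member of $H$ removed on
the way to $(J,G)$. Before that move there are no guards, by (b). From that
move on, the set of absent indices lies in $V$ and has core part $H$. By
Lemma~\ref{lem:rows}(1), the multiplier of $g_l$ is one at that move and
zero at all later moves. Hence $g_l\in G$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:example}
For $n\ge2p+5$, take one block with $k=p+1$, $|C|=n-2p-5$, $N=I$, $\psi=0$ and
$\theta=k-1/4$. The incorrect faces of the matrix \eqref{eq:A} are exactly
the faces $K$ with $J_0\subseteq K\subseteq J_1$.
\end{proposition}
\begin{proof}
The bracket in \eqref{eq:target} is $1/4+O(\eps)$ if all $s_l=1$, and is at
most $-1/4+O(\eps)$ otherwise. So the violations are exactly the triples
with $D\subseteq V\setminus\{u\}$ that satisfy \eqref{eq:shape}, and
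Lemma~\ref{lem:protect} applies. Conversely, let $J_0\subseteq K\subseteq J_1$
and $R=\{v,g_1,\dots,g_k\}$. Then $(u,\bar K\cup R,R)$ is a violation, so $K$
is incorrect.
\end{proof}

Since $|J_0|=p+4$ and $|J_1|=n-p-1$, this proves Theorem~\ref{th:main}(2).

\section{Minimality and the sharp generic threshold}\label{sec:small}
We show that a $p$-correct matrix has no violation with $|R|\le p+1$. Call a
state \emph{available} if it is generated from a face of codimension at
most $p$. For a $p$-correct matrix, all available states are sound and
shielded by Theorem~\ref{th:criterion}.

\begin{lemma}\label{lem:columns}
If $P$ is correct, then every coefficient $\beta_{ij}^D$ is at most one.
\end{lemma}
\begin{proof}
By \eqref{eq:partial}, we must show that $(Q_J)_{ij}\le(Q_J)_{jj}$ on every
face. Every face occurs in a state generated from $P$
(Corollary~\ref{cor:faces}), so we use induction on the number of moves.
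In a sound state the inequality holds whenever $j$ is not a guard. This
covers the initial state.

Consider a move by $h$ from $(J,G)$ to $(I,G')$, and let $j\in G'$. If
$i\notin G'$, shielding gives $(Q_I)_{ij}\le0$. If $i\in G'$, then
$c_i=d_i$ and $c_j=d_j$ belong to $\{0,1\}$, and
\[
 (Q_I)_{jj}-(Q_I)_{ij}=(Q_J)_{jj}-(Q_J)_{ij}-(Q_J)_{hh}\,c_j(c_j-c_i).
\]
Induction applies unless $c_j=1$ and $c_i=0$. In that case $i\in G$ and
$j\notin G$, so $(Q_I)_{ij}=(Q_J)_{ij}\le0$ by shielding of $(J,G)$.
\end{proof}

\begin{lemma}[Avoiding $p$ guards]\label{lem:avoid}
Let $A$ be $p$-correct and $D\subsetneq P$. Suppose that for all
$D'\subseteq D$ and $i\notin D'$, at most one entry of $\beta_i^{D'}$ equals
one. Then for every $B\subseteq P\setminus D$ with $|B|\le p$ there is an
available state $(P\setminus D,G)$ with $G\cap B=\varnothing$.
\end{lemma}
\begin{proof}
We use induction on $|D|$. The set
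\[
 F=\{h\in D:\beta_{ih}^D=1\text{ for some }i\in B\}
\]
has at most $p$ elements.

Suppose first that $\beta_i^D$ vanishes outside $F$ for every $i\in B$. This
includes the case $D=\varnothing$. The face $P\setminus F$ is correct, so it
generates a state on $P\setminus D$. At each move the multiplier of $i\in B$
is $\beta_{ih}^{D'}$, with $F\subseteq D'\subseteq D$ and $h\notin F$. It is
zero, because $\beta_i^{D'}$ is the restriction of $\beta_i^D$. Thus no member
of $B$ becomes a guard.

Otherwise choose $h\in D\setminus F$ with $\beta_{ih}^D\ne0$ for some $i\in B$,
and put
\[
 B'=\{h\}\cup\{i\in B:\beta_{ih}^D=0\}.
\]
Then $|B'|\le|B|$. Induction gives an available state on
$(P\setminus D)\cup\{h\}$ with no guard in $B'$. The move by $h$ is allowed
there. For $i\in B$ its multiplier is not one, and it is zero only if $i$
is not a guard. By \eqref{eq:move}, the resulting state has no guard in $B$.
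\end{proof}

\begin{theorem}\label{th:sums}
If $A$ is $p$-correct, then $\sum_{j\in R}\beta_{ij}^D\le1$ whenever
$i\notin D$, $R\subseteq D$ and $|R|\le p+1$.
\end{theorem}
\begin{proof}
Among the violations with $|R|\le p+1$, choose $(i,D,R)$ with $|D|$ minimal.
Lemma~\ref{lem:columns} gives $|R|\ge2$, so $p\ge1$. Put $D_0=D\setminus R$,
$J=P\setminus D_0$ and $S=Q_J$. By minimality, on every subset of $D_0$ any two
entries of a coefficient vector sum to at most one. Hence
Lemma~\ref{lem:avoid} applies to $D_0$.

Minimality and \eqref{eq:component} also give $S_{RR}^{-1}\ee\ge0$. Since
$S_{iR}S_{RR}^{-1}\ee>1$, there is $j\in R$ with $S_{ij}>0$. Choose an
available state $(J,G)$ with no guard in $R\setminus\{j\}$, a set of at most
$p$ elements.

If $j\notin G$, then $R$ contains no guard, and the violation contradicts
soundness. If $j\in G$, then $S_{ij}>0$ and shielding force $i\in G$.
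Soundness in row $i$ now gives
\[
 \sum_{j'\in R\setminus\{j\}}\beta_{ij'}^D\le0 .
\]
Adding the bound $\beta_{ij}^D\le1$ of Lemma~\ref{lem:columns} again
contradicts the violation.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:main}]
Let $A$ be $p$-correct and $|K|\le p+3$. Consider a state $(J,G)$ generated
from $K$, an index $i\in J$, and $R\subseteq J\setminus\{i\}$. If
$R=J\setminus\{i\}$, all coefficients in \eqref{eq:criterion} are $-1$.
Otherwise $|R|\le p+1$ and Theorem~\ref{th:sums} applies. So $K$ is correct.
If $n\le2p+4$, every face has at most $p+3$ coordinates or codimension at
most $p$. Part 2 is Proposition~\ref{prop:example}.
\end{proof}

Call a face $J$ \emph{degenerate} if $(Q_J)_{ij}=(Q_J)_{jj}$ for some distinct
$i,j\in J$. Equivalently, $\beta_{ij}^{\bar J\cup\{j\}}=1$.

\begin{theorem}\label{th:generic}
If no face with at least $(n+5)/2$ coordinates is degenerate, then
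full-start and hereditary correctness are equivalent. For every $n\ge5$,
some rational SPD matrix has full-start but not hereditary correctness,
and has no degenerate face with more than $\lceil(n+5)/2\rceil$ coordinates.
\end{theorem}
\begin{proof}
For $n\le4$, use Theorem~\ref{th:main}. Let $n\ge5$ and
$p=\lfloor(n-3)/2\rfloor$, and suppose $P$ is correct. Faces of codimension
less than $p$ have at least $(n+5)/2$ coordinates, so the first $p$ moves
from $P$ create no guards. Thus $(K,\varnothing)$ is generated from $P$ for
every $K$ of codimension at most $p$, and so is every state generated from
such a $K$. By Corollary~\ref{cor:faces}, $A$ is $p$-correct. Since
$n\le2p+4$, it has hereditary correctness.

For sharpness use Proposition~\ref{prop:example} with
$p=\lfloor(n-5)/2\rfloor$. By (b), a degenerate face omits at least $p$
members of $H$. It therefore has at most $n-p=\lceil(n+5)/2\rceil$
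coordinates.
\end{proof}

In particular, nondegeneracy of $P$ alone, which suffices for $n=5$ by
\cite[Corollary~5.4]{K}, also suffices for $n=6$ and fails to suffice for
every $n\ge7$.

\section{Recognition of the first $t$ steps}\label{sec:recognition}
Let $\ell$ be the binary encoding length of the rational matrix $A$. Call
$A$ \emph{$t$-safe} if assertion 1 of Theorem~\ref{th:criterion} holds for
$K=P$. Polynomial recognition for $t=1$ is \cite[Theorem~6.2]{K}. The test
used there is based on a positive vector $d$. Guards introduce zeros in
$d$, so we search for an obstruction directly.

\begin{theorem}\label{th:algorithm}
Whether a rational SPD matrix is $t$-safe can be decided in time
$\min(n^t,3^n)\,\ell^{O(1)}$.
\end{theorem}
\begin{proof}
List the distinct states generated from $P$ in fewer than $t$ moves, in
order of the number of moves. There are at most $\min(n^t,3^n)$ of them,
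and each $Q_J$ is computable in polynomial time. Stop with a negative
answer at the first state having an obstruction. Every state examined is
shielded, since its predecessor is sound. By Lemma~\ref{lem:test} and
Theorem~\ref{th:criterion}, this decides $t$-safety.

To find an obstruction for $(J,G)$, put $S=Q_J$ and try each
$i\in J\setminus G$. For $Z\subseteq J$ define
\[
 \mathcal F_Z=\{r\ge0:Sr\le d,\ (Sr)_i=1,\ r_Z=0\}.
\]
Start with $Z=\varnothing$. As long as $\mathcal F_Z$ is nonempty and some
$j\notin Z$ has $(Sr)_j=1$ throughout $\mathcal F_Z$, add $j$ to $Z$. An
obstruction with $(Sr)_i=1$ remains in $\mathcal F_Z$, because it vanishes
wherever $Sr$ equals one. So none exists if the polyhedron becomes empty.

If the process stops with $\mathcal F_Z$ nonempty, then for each $j\notin Z$
there is a point of $\mathcal F_Z$ with $(Sr)_j<1$. At least one such $j$
exists, since $0\notin\mathcal F_Z$. The average of these points is an
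obstruction. The whole test solves $O(n^3)$ rational linear programs of
polynomial size.
\end{proof}

\section{Recognizing the separation is DP-complete}\label{sec:hard}
We use the following standard facts. CLIQUE is NP-complete \cite{Karp}, and
it is W[1]-hard in the clique size $\kappa$ \cite{DF}. Under the exponential
time hypothesis it has no algorithm with running time
$f(\kappa)|\mathcal G|^{o(\kappa)}$ for computable $f$ \cite{CHKX}. The class DP
consists of the intersections of a language in NP with one in coNP
\cite{PY}. Deciding that one CLIQUE instance is positive and a second is
negative is therefore DP-complete.

We may assume that an instance $(\mathcal G,\kappa)$ has clique number
$\omega(\mathcal G)\le\kappa$. Indeed, replace each vertex $x$ by the vertices
$(x,a)$, $1\le a\le\kappa$, and join $(x,a)$ to $(x',a')$ when $a\ne a'$ and
$xx'$ is an edge.

\subsection{A block encoding a graph}
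Let $\mathcal G$ have $m$ vertices. Put $W_{xx}=1$, and for $x\ne x'$ put
$W_{xx'}=0$ on edges and $W_{xx'}=-1$ on non-edges. Let $C=C_1\cup C_2$ consist
of two copies of the vertex set. In the block \eqref{eq:block} take
\[
 N=I+\frac\eps m\widehat W,\qquad
 \widehat W=\begin{pmatrix}0&W\\W&0\end{pmatrix},\qquad
 \theta=k+\kappa-\tfrac14 .
\]
Define $\psi$ in the span of the auxiliary vectors by
$\ip\psi{q_a}=-m/\eps$ on $C_1$ and $\ip\psi{q_a}=0$ on $C_2$. Then
$\|N-I\|\le\eps$ and $\|\psi\|^2\le2m^3\eps^{-2}\le\eps^{-4}$, as required. For
fixed $k$, the matrix \eqref{eq:A} is computable in polynomial time.

\begin{lemma}\label{lem:graph}
Row $u$ of this block has a violation if and only if
$\omega(\mathcal G)=\kappa$, and all its violations satisfy \eqref{eq:shape}.
If a $\kappa$-clique has copies $L_1\subseteq C_1$ and $L_2\subseteq C_2$, one
violation is given by
\begin{equation}\label{eq:cliqueviolation}
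 R=\{v,g_1,\dots,g_k\}\cup L_2,\qquad D\setminus R=H\cup L_1 .
\end{equation}
\end{lemma}
\begin{proof}
For $E\subseteq C$, let $L=E\cap C_1$ and let $\chi\in\RR^E$ be its indicator.
The matrix $N_{EE}^{-1}$ differs from $I-(\eps/m)\widehat W_{EE}$ by at most
$2\eps^2$ in norm. Hence
\[
 \lambda^E=-\frac m\eps N_{EE}^{-1}\chi
 =-\frac m\eps\chi+\widehat W_{EE}\chi+e,\qquad \|e\|_1\le3\eps m^2 .
\]
Apart from $e$, the entries on $C_1$ are negative. The entry at the second
copy of a vertex $x$ is the integer $\sum_{x'\in L}W_{x'x}\le1$. It equals one
exactly when $x\in L$ and $x$ is adjacent to the rest of $L$. Such vertices
form a clique. Thus any partial sum of $\lambda^E$ is at most
$\omega(\mathcal G)+3\eps m^2$.

The bracket in \eqref{eq:target} is consequently at most
\[
 \tfrac14-\Bigl(k-\sum_ls_l\Bigr)-\bigl(\kappa-\omega(\mathcal G)\bigr)+O(\eps n^2).
\]
It is negative unless all $s_l=1$ and $\omega(\mathcal G)=\kappa$. For
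\eqref{eq:cliqueviolation} it equals $1/4+O(\eps n^2)>0$.
\end{proof}

\subsection{The two reductions}
\begin{theorem}\label{th:dp}
Fix $p\ge0$. Hereditary correctness is coNP-hard even on a family of
rational matrices that are all $p$-correct. Deciding whether a rational
SPD matrix is $p$-correct without having hereditary correctness is
DP-complete. Both statements refer to polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Take one block with $k=p+1$ encoding $(\mathcal G,\kappa)$. It is $p$-correct by
Lemmas~\ref{lem:graph} and~\ref{lem:protect}. It has hereditary correctness
exactly when there is no violation, that is, when $\omega(\mathcal G)<\kappa$.
This proves the first statement.

For the second, add an orthogonal block with $k=0$ encoding
$(\mathcal G',\kappa')$, and use a common anchor and a common $\eps$. If
$\mathcal G'$ has no $\kappa'$-clique, the second block contributes no
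violation, and the preceding paragraph still applies.

Suppose $\mathcal G'$ has a $\kappa'$-clique, and take the violation
\eqref{eq:cliqueviolation} in the second block. If $P$ were correct, it
would generate a state on the face $P\setminus L_1$. By (b), all guards of
that state lie in the first block. The violation would then contradict
\eqref{eq:criterion}. So $A$ is not even $0$-correct.

Thus $A$ is $p$-correct without hereditary correctness exactly when
$\mathcal G$ has a $\kappa$-clique and $\mathcal G'$ has no $\kappa'$-clique.
For membership in DP, a violation certifies the failure of hereditary
correctness. A starting face, a sequence of moves, and a failed inequality
\eqref{eq:criterion} certify the failure of $p$-correctness. Both
certificates can be checked by rational linear algebra in polynomial time.
\end{proof}

\begin{theorem}\label{th:param}
Deciding $t$-safety is coW[1]-hard with parameter $t$. Under the exponential
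time hypothesis, it cannot be decided in time $f(t)\,\ell^{o(t)}$ for any
computable $f$.
\end{theorem}
\begin{proof}
Take a single block with $k=0$ encoding $(\mathcal G,\kappa)$, and put
$t=\kappa+1$. By (b), no guards ever occur. If there is a $\kappa$-clique, then
$(P\setminus L_1,\varnothing)$ is generated in $\kappa$ moves and fails
\eqref{eq:criterion} by \eqref{eq:cliqueviolation}. So $A$ is not $t$-safe. If
there is none, $A$ has no violations and is $t$-safe. The reduction is
polynomial and increases the parameter by one.
\end{proof}

\section*{Scope of the results}
Theorem~\ref{th:main} determines which face sizes inherit correctness. We
do not classify all the families of faces that can occur as the set of
incorrect faces. The criterion of Theorem~\ref{th:criterion} is finite but
has exponentially many inequalities in general, in keeping with the
hardness results. All statements concern the deletion-only rule and its
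correctness for all linear terms; none asserts that the underlying convex
program is hard.

\end{document}
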